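# WHY DOES CONTACT PERSIST? A PYTHAGOREAN PROOF OF EXACT COVARIANCE CONTACT IN VOLUME SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the contact-kernel theorem for volume-sampled least squares. The theorem identifies the directions in which the coefficient covariance equals its universal ceiling, at every strict-interior subset size. Our proof writes the gap below the ceiling as a sum of nonnegative terms, one for each subset, and checks when they all vanish. It uses only Pythagoras, the base-times-height rule for Gram determinants, and Cauchy–Binet. Singular subsets are included in the sum, so no general-position or limiting argument is needed. As a by-product, the same identity improves the known lower comparison with leave-one-out by a factor $k/2$ when $k\ge3$ rows are omitted.

## 1 INTRODUCTION

Draw $s$ of the $m$ rows of a fixed regression problem by volume sampling, and fit its $d$ coefficients on those rows. The covariance of this fit lies below a universal ceiling. A *contact direction* is one in which the ceiling is attained. The main theorem of Anonymous (2027, Theorem 3), which we call *the source*, concerns designs that keep their rank after any one row is deleted. It says that the contact directions form the kernel of an explicit matrix, the same for all $d<s<m$.

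The existing proofs first compute the covariance for designs in general position and then pass to a limit. Only an inequality survives the limit, so the equality case needs further arguments. We restore the terms that the limit loses. They belong to subsets that are never sampled. With these terms included, one identity gives the ceiling and both directions of the contact theorem.

The contributions are:

(i) **An exact deficit identity.** It holds for every full-rank design and every size $d\le s\le m$ (Theorem 1).

(ii) **A short proof of exact contact.** The contact theorem follows under its original hypotheses (Theorem 2). Appendix A contains the entire proof, including the determinant facts it uses.

(iii) **A stronger bound beyond contact.** The identity improves the lower constant in the source's all-size comparison (Theorem 4). This result is not used in (i) or (ii).

**Relation to prior work.** We know of two earlier proofs. The first uses a change of measure, operator Jensen, and an analysis of omitted rows (source, Appendices A–C). The second uses a two-sided comparison with leave-one-out (source, Appendices A and F; Rhee et al., 2026). Both rest on a general-position covariance formula, obtained by a coupling, and on a perturbation argument. Our proof of contact uses none of these steps. Its central device is the classical partialling out of all regressors but one (Frisch & Waugh, 1933; Lovell, 1963). Appendix D attributes the individual ingredients.

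## 2 SETTING AND THE UNIVERSAL CEILING

Fix $X\in\mathbb R^{m\times d}$ of rank $d$, with $m>d\ge1$, and a response $y\in\mathbb R^m$. Let $w^*$ be the full least-squares fit and assume $L^*=\|y-Xw^*\|^2>0$. Put

$$G=X^\top X,\qquad A=XG^{-1/2},\qquad z=(y-Xw^*)/\sqrt{L^*}.$$

Then $[A\ z]$ has orthonormal columns, and every such pair $(A,z)$ arises in this way.

A subscript $S\subseteq[m]$ selects rows, and a subscript $-i$ or $-C$ deletes them. For a matrix $F$ with $m$ rows, write

$$D_S(F)=\det(F_S^\top F_S),$$

with value $1$ if $F$ has no columns. We write $D_S(F,u)$ when a column $u$ is appended.

For $d\le s\le m$, volume sampling draws a set of size $s$ with probability proportional to $D_S(X)=\det(G)D_S(A)$. By (7) below,

$$\mathbb P(S)=D_S(A)/N_s,\qquad N_s=\binom{m-d}{s-d}.$$

When $D_S(A)>0$, let $w_S$ be the unweighted least-squares fit on $S$. Its normalized error is

$$v_S=G^{1/2}(w_S-w^*)/\sqrt{L^*}=(A_S^\top A_S)^{-1}A_S^\top z_S .$$

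The whitened covariance and its *deficit* are

$$\overline M_s=L^*\,\mathbb E[v_Sv_S^\top],\qquad \Delta_s=\alpha_sI_d-\overline M_s/L^*,\qquad \alpha_s=\frac{m-s}{m-d}.$$

As in the source, $\overline M_s$ is the second moment about $w^*$. It is a covariance because $\mathbb Ev_S=0$. Appendix B.1 proves this known fact, although the contact proof does not need it.

### 2.1 The exact gap below the ceiling

Fix a unit direction $v\in\mathbb R^d$ and put $x=Av$. Choose $U\in\mathbb R^{m\times(d-1)}$ so that the columns of $[U\ x]$ are an orthonormal basis of $\operatorname{range}A$. For every subset $S$, singular or not, define

$$L_S=\operatorname{dist}^2(z_S,\operatorname{range}A_S),\qquad \tau_S=\operatorname{dist}^2(x_S,\operatorname{range}U_S).$$

Thus $L_S$ is the normalized least-squares loss on $S$, and

$$0\le\tau_S\le\|x_S\|^2\le1. \tag{1}$$

**Theorem 1 (Deficit identity).** *For every $d\le s\le m$ and every unit $v$,*

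$$\boxed{\,v^\top\Delta_sv=\frac1{N_s}\sum_{|S|=s}D_S(U)\,L_S\,(1-\tau_S).\,} \tag{2}$$

*Every summand is nonnegative. In particular, $\overline M_s\preceq\alpha_sL^*I_d$.*

The last assertion is the source's universal ceiling. The proof is in Appendix A.2.

### 2.2 What do singular subsets contribute?

The source's Proposition 21 shows that its exact covariance formula can fail outside general position. The example has rows $(1,0),(0,1),(1,0),(0,1),(0,0)$, response $(1,-1,2,0,3)^\top$, and $s=3$. Here $\Delta_3=\frac{19}{30}I_2$. For $v=(1,0)^\top$, the sets of positive probability contribute $19/60$ to (2). The singular set $\{2,4,5\}$ contributes the other $19/60$.

## 3 EXACT CONTACT GEOMETRY

Let $a_i^\top$ be row $i$ of $A$, and put

$$c_i=1-\|a_i\|^2,\qquad h_i=\|a_i\|^2+z_i^2,\qquad R_A(z)=\sum_{i=1}^m(1-h_i)a_ia_i^\top .$$

The design has *no coloop* if every $c_i$ is positive. Equivalently, every $A_{-i}$ has rank $d$.

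**Theorem 2 (Contact kernel; source, Theorem 3).** *Suppose $[A\ z]$ has orthonormal columns and $A$ has no coloop. For every $d<s<m$,*

$$\boxed{\,\ker\bigl(\alpha_sI_d-\overline M_s/L^*\bigr)=\ker R_A(z).\,} \tag{3}$$

**Why the size does not matter.** The condition $h_i=1$ says that the data can be fitted exactly once row $i$ is deleted. Suppose this holds for every row in the support of $x$. A subset that misses such a row has $L_S=0$, and a subset that contains them all has $\tau_S=1$. Hence (2) vanishes. If the condition fails for some row in the support, then $d+1$ other rows of $[A\ z]$ are independent. Any subset that contains those rows and avoids the failing row gives a positive term. Such a subset exists at every size from $d+1$ to $m-1$. Appendix A.3 gives the details.

### 3.1 Whole-query and spectral attainment

Let $P=I_m-AA^\top$. Its columns satisfy $\|P_i\|^2=c_i>0$. Partition $[m]$ into maximal classes $C$ of parallel columns. Let $z_C$ be a unit vector on their common line, and put $V_C=\ker A_{-C}$.

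**Corollary 3 (Classification; source, Corollary 4 and Theorem 5).** *Under the hypotheses of Theorem 2:*

(a) *The contact space is $V_C$ if $z=\pm z_C$ for a class $C$, and is $\{0\}$ otherwise. The spaces $V_C$ are mutually orthogonal, and $\dim V_C=|C|-1$.*

(b) *Let $\Xi\succeq0$ be nonzero. Some unit residual gives $\operatorname{tr}(\Xi\overline M_s)=\alpha_sL^*\operatorname{tr}\Xi$ if and only if $\operatorname{range}\Xi\subseteq V_C$ for a class with $|C|\ge2$.*

(c) *Some unit residual has a nonzero contact direction if and only if deleting some two rows lowers the rank of $A$.*

Appendix B.2 gives the deduction.

## 4 QUANTITATIVE CONTACT GEOMETRY

The source's leave-one-out operator is

$$D_{\rm LOO}(z)=\sum_i\Bigl(1-\frac{z_i^2}{c_i}\Bigr)a_ia_i^\top. \tag{4}$$

**Theorem 4 (Improved all-size comparison).** *Under the hypotheses of Theorem 2,*

$$\boxed{\,\frac{s-d}{\min\{m-s,2\}\,(m-d-1)}\,D_{\rm LOO}(z)\ \preceq\ \frac{\Delta_s}{\alpha_s}\ \preceq\ D_{\rm LOO}(z).\,} \tag{5}$$

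The source's Theorem 6 has $m-s$ in place of $\min\{m-s,2\}$. If $d$ is fixed and half the rows are sampled, its lower constant is of order $1/m$, while the constant in (5) tends to $1/4$. We do not claim that the new constant is optimal. The proof is in Appendix C.

**Conclusion.** The covariance deficit in each direction is a sum of nonnegative terms over all subsets of the given size. The ceiling follows from their signs. The contact theorem follows by checking when a positive term exists, and the answer is the same at every strict-interior size.

## REFERENCES

Anonymous. When do worst cases align? Exact covariance contact in volume sampling. Submission to ICLR, 2027.

Haim Avron and Christos Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4):1464–1499, 2013.

Aharon Ben-Tal and Marc Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

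Frank de Hoog and Markus Hegland. Determinant-based error bounds for CUR matrix approximation: Oversampling and volume sampling. arXiv:2512.15102, 2025.

Michał Dereziński and Manfred K. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19(23):1–39, 2018.

Ragnar Frisch and Frederick V. Waugh. Partial time regressions as compared with individual trends. *Econometrica*, 1(4):387–401, 1933.

Michael C. Lovell. Seasonal adjustment of economic time series and multiple regression analysis. *Journal of the American Statistical Association*, 58:993–1010, 1963.

Kihun Rhee, Hanjoon Byun, and Junpyo Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877, 2026.

## A COMPLETE PROOF OF THE CONTACT THEOREM

### A.1 Two determinant facts

Let $F$ have $m$ rows and $r$ columns. Neither fact requires a rank assumption.

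**Base times height.** For any $u\in\mathbb R^m$ and any $S$,

$$D_S(F,u)=D_S(F)\operatorname{dist}^2(u_S,\operatorname{range}F_S). \tag{6}$$

Indeed, subtract from $u_S$ its projection onto $\operatorname{range}F_S$. This column operation preserves the Gram determinant and makes the Gram matrix block diagonal.

**Cauchy–Binet.** For $W\subseteq[m]$ and $r\le s\le|W|$,

$$\sum_{S\subseteq W,\ |S|=s}D_S(F)=\binom{|W|-r}{s-r}D_W(F). \tag{7}$$

Indeed, $D_S(F)$ is the sum of the squared $r\times r$ minors of $F_S$, and each $r$-subset of $W$ lies in $\binom{|W|-r}{s-r}$ of the sets $S$. If $s<r$, every term on the left is zero.

### A.2 The deficit identity

*Proof of Theorem 1.* We have $[U\ x]=AO$, where $O$ is orthogonal with last column $v$. Thus $A$ can be replaced by $[U\ x]$ in any Gram determinant. For each $S$, write

$$z_S=U_Sb_S+f_Sx_S+\rho_S,\qquad \rho_S\perp\operatorname{range}A_S,\qquad \|\rho_S\|^2=L_S .$$

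If $D_S(A)>0$, the coefficients are unique and $f_S=v^\top v_S$. Otherwise, choose any valid coefficients.

Let $p_S$ be the component of $x_S$ orthogonal to $\operatorname{range}U_S$, so that $\|p_S\|^2=\tau_S$. The corresponding component of $z_S$ is $f_Sp_S+\rho_S$. Since $p_S\in\operatorname{range}A_S$, Pythagoras gives its squared length as $\tau_Sf_S^2+L_S$. By (6),

$$\begin{aligned}
D_S(A)&=D_S(U)\,\tau_S,\\
D_S(A,z)&=D_S(U)\,\tau_SL_S,\\
D_S(U,z)&=D_S(U)\,(\tau_Sf_S^2+L_S).
\end{aligned} \tag{8}$$

Therefore, for every $S$,

$$D_S(U,z)-D_S(A,z)-D_S(A)f_S^2=D_S(U)\,L_S\,(1-\tau_S).$$

Sum over $|S|=s$. The matrices $[U\ z]$ and $[A\ z]$ have $d$ and $d+1$ orthonormal columns. By (7), the first two terms sum to $N_s$ and $\binom{m-d-1}{s-d-1}=(1-\alpha_s)N_s$, the latter being zero at $s=d$. The third sums to $N_s\,v^\top\overline M_sv/L^*$ by definition. Dividing by $N_s$ gives (2), and (1) gives nonnegativity. □

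### A.3 The equality case

*Proof of Theorem 2.* Deleting a row $b^\top$ from a matrix with orthonormal columns leaves Gram determinant $\det(I-bb^\top)=1-\|b\|^2$. Together with (6), this gives

$$1-h_i=D_{-i}(A,z)=D_{-i}(A)\,L_{-i}=c_iL_{-i}\ge0. \tag{9}$$

So $R_A(z)$ is positive semidefinite, as is $\Delta_s$. It suffices to show that their quadratic forms vanish on the same unit vectors $v$. With $x=Av$, we have $v^\top R_A(z)v=\sum_i(1-h_i)x_i^2$.

Suppose $v^\top R_A(z)v=0$, and let $|S|=s$. If $S$ contains the support of $x$, then $x_S$ is a unit vector orthogonal to the columns of $U_S$, so $\tau_S=1$. Otherwise $S$ omits some $i$ with $x_i\ne0$, and this row has $h_i=1$. Since $c_i>0$, (9) gives $L_S\le L_{-i}=0$. Every term of (2) therefore vanishes.

Suppose $v^\top R_A(z)v>0$. Choose $i$ with $x_i\neq0$ and $h_i<1$. By (9), $[A\ z]_{-i}$ has $d+1$ independent rows. Since $d+1\le s\le m-1$, they extend to a set $S$ of size $s$ that omits $i$. Then $D_S(A,z)>0$, so $D_S(U)L_S>0$ by (8). Also $\tau_S\le1-x_i^2<1$ by (1). This term of (2) is positive, so $v^\top\Delta_sv>0$. □

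## B UNBIASEDNESS AND CONTACT CLASSES

### B.1 The mean

In the notation of Appendix A.2, the component of $x_S\pm z_S$ orthogonal to $\operatorname{range}U_S$ is $(1\pm f_S)p_S\pm\rho_S$. Hence, for sets of any size,

$$D_S(U,x+z)-D_S(U,x-z)=4D_S(A)f_S.$$

Applying (7) to both determinants on the left gives

$$\sum_{S\subseteq W,\ |S|=s}D_S(A)f_S=\binom{|W|-d}{s-d}D_W(A)f_W. \tag{10}$$

For $W=[m]$ we have $f_W=0$, since $A^\top z=0$. As $v$ was arbitrary, $\mathbb Ev_S=0$.

### B.2 The classification

*Proof of Corollary 3.* (a) We have $z_i=P_i^\top z$ and $\|P_i\|^2=c_i$. By the equality case of Cauchy–Schwarz, $h_i=1$ exactly when $z$ is parallel to $P_i$. Thus $\{i:h_i=1\}$ is $C$ if $z=\pm z_C$, and is empty otherwise. The kernel of $R_A(z)$ consists of those $v$ for which $Av$ is supported on this set. Theorem 2 now identifies the contact space.

The isometry $A$ maps $V_C$ onto the vectors supported on $C$ that are annihilated by $P$. The columns of $P$ indexed by $C$ have rank one, so this space has dimension $|C|-1$. Disjoint classes give orthogonal spaces.

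(b) Both $\Xi$ and $\Delta_s$ are positive semidefinite. Hence $\operatorname{tr}(\Xi\Delta_s)=0$ if and only if $\operatorname{range}\Xi\subseteq\ker\Delta_s$. Apply (a).

(c) Deleting rows $i\ne j$ lowers the rank exactly when $\operatorname{range}A=\ker P$ contains a nonzero vector supported on $\{i,j\}$. This means that $P_i$ and $P_j$ are parallel. Apply (a). □

## C ALL-SIZE COMPARISON WITH LEAVE-ONE-OUT

Throughout this appendix, $k=m-s\ge1$ and $\kappa=\min\{k,2\}$.

### C.1 Sums over omitted rows

**Lemma 5.** *Let $F\in\mathbb R^{m\times r}$ have orthonormal columns, with $r\le s$, and draw $S$ from its size-$s$ volume law. Put $Q=I_m-FF^\top$, $q_i=Q_{ii}$, and $\pi=k/(m-r)$. Then $\mathbb P_F(i\notin S)=\pi q_i$. For any vectors $u_1,\dots,u_m$ in a Euclidean space,*

$$\mathbb E_F\Bigl\|\sum_{i\notin S}u_i\Bigr\|^2\le\pi\Bigl(\sum_iq_i\|u_i\|^2+(\kappa-1)\Bigl\|\sum_iq_iu_i\Bigr\|^2\Bigr).$$

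*Proof.* Sylvester's determinant identity gives $D_{-J}(F)=\det(I-F_J^\top F_J)=\det Q_{JJ}$. By (7), for $i\ne j$,

$$\mathbb P_F(i\notin S)=\pi q_i,\qquad \mathbb P_F(i,j\notin S)=\pi t\,(q_iq_j-Q_{ij}^2).$$

Here $t=0$ if $k=1$, and $t=(k-1)/(m-r-1)\le1$ otherwise. Thus $0\le t\le\kappa-1$. Since $q_iq_j-Q_{ij}^2$ vanishes when $i=j$, the expectation equals

$$\pi\sum_iq_i\|u_i\|^2+\pi t\Bigl\|\sum_iq_iu_i\Bigr\|^2-\pi t\sum_{i,j}Q_{ij}^2\langle u_i,u_j\rangle .$$

The last sum is $\|\sum_iQ_i\otimes Q_i\otimes u_i\|^2\ge0$, where $Q_i$ is column $i$ of $Q$. □

### C.2 Proof of Theorem 4

Fix a unit $v$ and keep the notation of Appendix A. Put

$$\varepsilon_i=1-\frac{z_i^2}{c_i}=\frac{1-h_i}{c_i}\in[0,1],\qquad \delta=v^\top D_{\rm LOO}(z)v=\sum_i\varepsilon_ix_i^2 .$$

**Upper bound.** This half follows the source's omission-predictor argument. The fit with row $i$ deleted is $(I-a_ia_i^\top)^{-1}(-z_ia_i)=-z_ia_i/c_i$. Hence $f_{-i}=-x_iz_i/c_i$, and

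$$\sum_ic_if_{-i}=0,\qquad \sum_ic_if_{-i}^2=1-\delta .$$

Set $\phi_S=\sum_{i\notin S}f_{-i}$. Equation (10) with $W=[m]\setminus\{i\}$ gives $\mathbb E[f_S\mathbf 1_{i\notin S}]=\alpha_sc_if_{-i}$. Thus $\mathbb E[f_S\phi_S]=\alpha_s(1-\delta)$. Lemma 5 with $F=A$ gives $\mathbb E\phi_S^2\le\alpha_s(1-\delta)$. Therefore

$$\mathbb Ef_S^2\ge2\mathbb E[f_S\phi_S]-\mathbb E\phi_S^2\ge\alpha_s(1-\delta),$$

which says that $v^\top\Delta_sv\le\alpha_s\delta$.

**Lower bound.** Fix $S$, and extend $p_S$ by zeros to a vector $p\in\mathbb R^m$. Then $U^\top p=0$ and $x^\top p=\|p\|^2=\tau_S$, so $Pp=p-\tau_Sx$. For any $\xi\in\mathbb R^m$ that vanishes on $S$,

$$0\le\|P(p+\tau_S\xi)\|^2=\tau_S(1-\tau_S)-2\tau_S^2\,x^\top\xi+\tau_S^2\|P\xi\|^2.$$

It follows that

$$1-\tau_S\ge\tau_S\bigl(2x^\top\xi-\|P\xi\|^2\bigr), \tag{11}$$

the case $\tau_S=0$ being immediate.

Take $\xi_i=x_i/(\kappa c_i)$ for $i\notin S$, and put $B=[A\ z]$. Substitute (11) into (2). The weights $D_S(U)L_S\tau_S=D_S(B)$ sum to $(1-\alpha_s)N_s$, so

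$$v^\top\Delta_sv\ge(1-\alpha_s)\,\mathbb E_B\bigl[2x^\top\xi-\|P\xi\|^2\bigr].$$

Apply Lemma 5 with $F=B$ and $u_i=x_iP_i/(\kappa c_i)$. Here $\pi=k/(m-d-1)$, $q_i=c_i\varepsilon_i$, and $P\xi=\sum_{i\notin S}u_i$. We have

$$\mathbb E_B[x^\top\xi]=\frac{\pi\delta}{\kappa},\qquad \sum_iq_i\|u_i\|^2=\frac{\delta}{\kappa^2}.$$

Since $P$ is an orthogonal projection,

$$\Bigl\|\sum_iq_iu_i\Bigr\|^2=\frac1{\kappa^2}\Bigl\|\sum_i\varepsilon_ix_iP_i\Bigr\|^2\le\frac1{\kappa^2}\sum_i\varepsilon_i^2x_i^2\le\frac{\delta}{\kappa^2}.$$

Hence $\mathbb E_B\|P\xi\|^2\le\pi\delta/\kappa$, and

$$v^\top\Delta_sv\ge\frac{(1-\alpha_s)\pi}{\kappa}\,\delta=\alpha_s\,\frac{s-d}{\kappa(m-d-1)}\,\delta .\qquad\square$$

## D RELATION TO PRIOR WORK

**Statements.** The ceiling, Theorem 2, Corollary 3, and the upper half of Theorem 4 appear in the source and in Rhee et al. (2026). Appendix B.2 follows their deduction of the classification. Lemma 5 is their omission-moment calculation without the centering assumption. To our knowledge, identity (2) for arbitrary full-rank designs, the resulting proof of contact, and the lower constant in (5) are new.

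**The closest earlier identity.** For designs in general position, the source's equation (50) reads

$$\Delta_s=\mathbb E\bigl[L_S\{(A_S^\top A_S)^{-1}-I_d\}\bigr]$$

in our normalization. On those designs it agrees with (2), because $v^\top(A_S^\top A_S)^{-1}v=1/\tau_S$. Theorem 1 extends it to all designs and derives it without a coupling. The source also sums the Gram determinants of the response-augmented matrix in its Lemma 14. Its Proposition 19 extends a row basis to find a positive term in general position. The last paragraph of Appendix A.3 uses the same idea.

**Determinant tools.** Formula (7) is the standard normalizer for volume sampling (Avron & Boutsidis, 2013; Dereziński & Warmuth, 2018). Unbiasedness is due to Ben-Tal & Teboulle (1990) for $s=d$ and to Dereziński & Warmuth (2018) for general $s$. Replacing one design column by the response, as in $[U\ z]$, is familiar from Cramer's-rule arguments at $s=d$, including the source's Lemma 12. In a related setting, de Hoog & Hegland (2025) average local Gram-determinant identities under volume sampling to obtain CUR error bounds that decrease linearly with the sample size.
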